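# DP AND DC OPTIMIZATION: THE ORACLE COMPLEXITY OF TRUNCATED GLOBAL OPTIMALITY CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines the cost of satisfying a prescribed part of the global optimality condition for a difference of convex (DC) functions. The objective is $L$-Lipschitz on a convex body of diameter $D$ in $\mathbb R^n$. A point is called $(\mu,\delta)$-optimal if the $\varepsilon$-subdifferential condition for global optimality holds there with tolerance $\delta$ for all $\varepsilon\le\mu$. Let $\lambda\ge1$ solve $e^{\lambda-1}=(1+\mu/\delta)\lambda$ and put $\Lambda=\lambda\mu/\delta$. We show that a random walk using only objective values finds such a point, with any fixed probability below one, in $\mathrm{poly}(n,LD/\delta,\mu/\delta)\,e^{(1+o(1))n\Lambda}$ expected evaluations. It needs no knowledge of the DC representation. When $n\ge3$ and $LD/\delta\ge200n^3e^{4\Lambda}$, every method with a local oracle for the objective needs $\Omega(e^{(n-1)\Lambda})-1$ calls, even on differences of polyhedral (DP) functions. Local oracles for the two components can at best halve the exponential rate. For $LD/\delta\le n^4$, polynomially many calls of either oracle suffice if and only if $\mu/\delta=O(\log n/n)$.

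**Key words:** *nonsmooth optimization, DC optimization, DP optimization, global optimality conditions, oracle complexity*

**Mathematics Subject Classification:** *90C26, 90C60, 65K05*

## 1 Introduction

DC programming deals with objectives $f=f_1-f_2$ whose components $f_1,f_2$ are convex. Polyhedral components give DP programming, which covers all continuous piecewise linear objectives. Such models occur in clustering, regression and location analysis.

In this class, local and global optimality conditions have the same form. Each affine piece of $f_2$ defines a convex majorant of $f$. Bagirov and Ugon [2] characterize local minimizers of a DP function through the active pieces, and global minimizers through all pieces. They escape from a local minimiz er by examining inactive pieces one at a time. They also observe that the general $\varepsilon$-subdifferential condition [10] is hard to use in algorithms.

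When there are exponentially many pieces, the customary compromise is to keep those within a level $\mu$ of being active [5, 16]. One then asks that none of them give a descent greater than $\delta$. Even these pieces may be too numerous to examine. Our goal is to find how large $\mu$ can be for a given computational budget.

The exponential rate turns out to be
$$
\Lambda=\kappa\lambda,\qquad\text{where }\ \kappa=\mu/\delta,\quad e^{\lambda-1}=(1+\kappa)\lambda,\quad\lambda\ge1. \tag{1.1}
$$
Here $\Lambda\sim\kappa$ as $\kappa\to0$, and $\Lambda\sim\kappa\log\kappa$ as $\kappa\to\infty$. Fix $\kappa$, and let the bound on $LD/\delta$ be at least $200n^3e^{4\Lambda}$ but subexponential in $n$. Then the optimal number of objective evaluations is $e^{(1+o(1))n\Lambda}$ (Theorem 6.4). It is attained by a Metropolis walk whose temperature is determined by (1.1). Neither the number of pieces nor the Lipschitz constants of the components enter the bound. The walk examines no pieces and does not verify the condition, which can be exponentially hard to verify even for $\mu=0$.

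Section 2 reviews earlier results and Section 3 gives the definitions. Volume estimates for DC functions are proved in Section 4. The method is analyzed in Section 5, and lower bounds are derived in Section 6. Sections 7 and 8 contain examples and conclusions.

## 2 Related work

We begin with methods that use nearly active pieces. The truncated codifferential method [5] and the methods of [15, 16] keep a list of such pieces. Their deterministic versions solve a subproblem for each member of the list. The global methods of [2, 6] use all pieces. Randomized schemes for directional stationarity, which is the case $\mu=\delta=0$ below, appear in [7, 8, 16].

Complexity bounds are known at both ends of the range of $\mu$. Rates for reaching approximate critical points are given in [1], while testing stationarity of succinctly represented piecewise affine functions is intractable [20]. Cutting-plane bounds for global DC minimization are given in [17]. We know of no earlier matching bounds between these two ends.

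The closest quantitative results concern perturbed objectives. Simulated annealing minimizes a function within $O(\delta/n)$ of a convex one to accuracy $O(\delta)$ in polynomial time [4]. Lower bounds for that problem are in [18], and perturbed smooth functions are treated in [11, 21]. In [4] a single convex function is close to $f$ everywhere. In our setting the majorant varies from point to point and ranges over an unknown, possibly infinite family.

Several ideas are borrowed. Proposition 4.1 extends Kneser's inequality for volumes of parallel sets [13] and is related to the energy estimate for convex annealing in [12]. Bounding escape times through an isoperimetric inequality on the undesirable set follows [21]. Using entropy dissipation in place of mixing follows [3]. The two-stage proposal is a variant of the proximal sampler [14]. The lower bounds use the usual device of hidden pieces [9].

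## 3 Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean norm and $X\subset\mathbb R^n$ is a compact convex set with nonempty interior and diameter $D$. We consider the problem
$$
\text{minimize } f(x)=f_1(x)-f_2(x)\quad\text{subject to } x\in X, \tag{3.1}
$$
where $f_1,f_2:\mathbb R^n\to\mathbb R$ are convex and $f$ is $L$-Lipschitz on $X$. The indicator function of $X$ is $I_X$, and
$$
\partial_\varepsilon g(x)=\{w:\ g(y)\ge g(x)+\langle w,y-x\rangle-\varepsilon\ \ \forall y\in\mathbb R^n\}.
$$

The numbers $\lambda$ and $\Lambda$ in (1.1) are continuous increasing functions of $\kappa\ge0$, and $\lambda\le3$ for $\kappa\le1$. Consequently
$$
1+\kappa\le e^\Lambda,\qquad (1+\kappa)\lambda=\lambda+\Lambda\le3+2\Lambda\le3e^\Lambda. \tag{3.2}
$$

### 3.1 Truncated optimality conditions

**Definition 3.1.** Let $\mu,\delta\ge0$. A point $x\in X$ is *$(\mu,\delta)$-optimal* for (3.1) if
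$$
\partial_\varepsilon f_2(x)\subseteq\partial_{\varepsilon+\delta}(f_1+I_X)(x)\qquad\forall\varepsilon\in[0,\mu].
$$

For $\mu=\delta=0$ this is inf-stationarity. Imposed for every $\varepsilon\ge0$, it says that $f(x)\le\min_Xf+\delta$; see [10]. For DP functions it is the codifferential test of [2] with tolerance $\delta$, restricted to the elements $(\theta,w)\in df_2(x)$ with $\theta\ge-\mu$. From now on $\delta>0$.

Call $g=f_1-\ell$, with $\ell$ affine, an *escape function* at $x\in X$ if
$$
g\ge f\text{ on }X,\qquad g(x)\le f(x)+\mu,\qquad \min_Xg<f(x)-\delta. \tag{3.3}
$$
Let $U$ be the set of points that have an escape function. It is a Borel set, being the projection of a $\sigma$-compact set of pairs $(x,\ell)$.

**Proposition 3.2.** *A point $x\in X$ fails to be $(\mu,\delta)$-optimal if and only if it has an escape function $f_1-\ell$ with $\ell\le f_2$ on $\mathbb R^n$. In particular, all points of $X\setminus U$ are $(\mu,\delta)$-optimal.*

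*Proof.* Put $\ell(y)=f_2(x)-\varepsilon+\langle w,y-x\rangle$ and $g=f_1-\ell$, so that $g(x)=f(x)+\varepsilon$. Then $w\in\partial_\varepsilon f_2(x)$ means $\ell\le f_2$. Also, $w\in\partial_{\varepsilon+\delta}(f_1+I_X)(x)$ means $g\ge f(x)-\delta$ on $X$. □

**Corollary 3.4.** *Let $v:\mathbb R^n\to\mathbb R$ be convex, with $v\le f_2$, and affine on a segment $[x,y]\subset X$. If*
$$
f_1(x)-v(x)\le f(x)+\mu\quad\text{and}\quad f_1(y)-v(y)<f(x)-\delta,
$$
*then $x$ is not $(\mu,\delta)$-optimal.*

*Proof.* An affine minorant of $v$ that is exact at the midpoint is exact on the whole segment. Apply Proposition 3.2. □

### 3.2 Oracles

An *objective oracle* returns $f(x)$, and possibly further information determined by the germ of $f$ at $x$. A *component oracle* returns $f(x)$, and possibly further information determined by the germs of $f_1$ and $f_2$ at $x$. For example, it may return both subdifferentials. Fix one oracle of each kind.

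A randomized method is given $X,L,\mu,\delta$. On every instance it must return a $(\mu,\delta)$-optimal point with probability at least $1/2$. Let $\mathcal N_1(n,\kappa,B)$ be the minimax expected number of calls to the objective oracle, over all data with $\mu/\delta=\kappa$ and $LD\le B\delta$. Define $\mathcal N_2(n,\kappa,B)$ in the same way for the component oracle. Both are nondecreasing in $\kappa$ and $B$.

## 4 Volume Estimates for DC Functions

A sublevel set of a convex function can be contracted toward its minimizer with a controlled loss of volume. Different majorants have different minimizers, so their contracted sets might overlap heavily. The next result shows that this causes no further loss when the majorants differ by affine functions.

**Proposition 4.1.** *Let $g_j=f_1-\ell_j$, $j=1,\dots,k$, where each $\ell_j$ is affine and $\min_Xg_j\le c$. Put $s(x)=\min_jg_j(x)-c$. Let $\psi:\mathbb R\to[0,\infty)$ be Lipschitz, nonincreasing, and continuously differentiable except at finitely many positive points. Then, for every $\varphi\in C^1(\mathbb R^n)$,*
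$$
\int_X\varphi^2\,[-s\psi'(s)-n\psi(s)]\,dx\le2D\int_X|\varphi|\,\|\nabla\varphi\|\,\psi(s)\,dx. \tag{4.1}
$$

*Proof.* We may assume that the $\ell_j$ are distinct. Let $a^j=\nabla\ell_j$, and let $y^j$ minimize $g_j$ on $X$. Adding the inequalities $g_i(y^i)\le g_i(y^j)$ and $g_j(y^j)\le g_j(y^i)$ gives
$$
\langle a^i-a^j,y^i-y^j\rangle\ge0. \tag{4.2}
$$

The sets $X_j=\{x\in X:\ \ell_j(x)\ge\ell_i(x)\ \forall i\}$ are convex and have disjoint interiors. Those with nonempty interior cover $X$, and we keep only these. For a Lipschitz function $\rho\ge0$, the divergence theorem gives
$$
\sum_j\int_{X_j}\big(\langle\nabla\rho,y^j-x\rangle-n\rho\big)\,dx=\sum_j\int_{\partial X_j}\rho\,\langle y^j-x,\mathbf n_j\rangle,
$$
where $\mathbf n_j$ is the outer unit normal of $X_j$.

On $\partial X$ the boundary integrand is nonpositive, because $y^j\in X$. Up to a set of surface measure zero, the remaining boundary consists of common facets of pairs $X_i,X_j$. On such a facet, $\mathbf n_i=-\mathbf n_j=(a^j-a^i)/\|a^j-a^i\|$. The two integrands add up to $\rho\langle y^i-y^j,\mathbf n_i\rangle$, which is nonpositive by (4.2). Hence
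$$
\sum_j\int_{X_j}\langle\nabla\rho,y^j-x\rangle\,dx\le n\int_X\rho\,dx. \tag{4.3}
$$

Take $\rho=\varphi^2\psi(s)$. The positive level sets of $s$ lie in boundaries of convex sets, so the chain rule holds almost everywhere. Almost everywhere on $X_j$, convexity gives
$$
\langle\nabla g_j(x),y^j-x\rangle\le g_j(y^j)-g_j(x)\le-s(x).
$$
Since $\psi'\le0$, it follows that
$$
\langle\nabla\rho,y^j-x\rangle\ge-\varphi^2s\psi'(s)-2D|\varphi|\,\|\nabla\varphi\|\,\psi(s).
$$
Substitution into (4.3) proves (4.1). □

**Corollary 4.2.** *In the setting of Proposition 4.1, the function $t\mapsto t^{-n}\operatorname{vol}\{x\in X:s(x)\le t\}$ is nonincreasing on $(0,\infty)$.*

*Proof.* For $0<t_1<t_2$, apply (4.1) with $\varphi=1$ and $\psi(s)=\big(\max\{s,t_1\}^{-n}-t_2^{-n}\big)_+$. □

We now combine all levels $c$ into one inequality. Put $m=n+1$ and $A=\mu+\delta$. For $0<\sigma\le\delta$, let $\tau=\sigma/m$. Let $\nu$ be the probability measure on $X$ with density proportional to $e^{-f/\tau}$.

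**Proposition 4.3.** *Let $f$ be any continuous function on $X$, let $f_1:\mathbb R^n\to\mathbb R$ be convex, and define $U$ by (3.3). For every $\varphi\in C^1(\mathbb R^n)$,*
$$
\int_U\varphi^2\,d\nu\le\alpha\int\varphi^2\,d\nu+K\int\|\nabla\varphi\|^2\,d\nu, \tag{4.4}
$$
*where*
$$
\alpha=2m\Big(\frac A\sigma\,e^{1-\delta/\sigma}\Big)^m,\qquad K=\frac{4D^2A}{\tau}\,e^{\mu/\tau}.
$$

*Proof.* First fix a finite family of majorants $f_1-\ell\ge f$. Let $U'$ be the set of points having an escape function in this family. Define
$$
\psi(s)=\begin{cases}(A/\sigma)^m,&s\le\sigma,\\ (A/s)^m,&\sigma\le s\le A,\\ e^{-2(s-A)/\tau},&s\ge A.\end{cases}
$$
Away from $s=\sigma$ and $s=A$,
$$
-s\psi'(s)-n\psi(s)\ge\psi(s)-m(A/\sigma)^m\mathbf 1_{\{s<\sigma\}}.
$$

Given $c\in\mathbb R$, apply Proposition 4.1 to the members of the family whose minimum is at most $c$. Using $2D|\varphi|\|\nabla\varphi\|\le\frac12\varphi^2+2D^2\|\nabla\varphi\|^2$, we get
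$$
\int_X\varphi^2\psi(s)\,dx\le2m(A/\sigma)^m\int_{\{s<\sigma\}}\varphi^2\,dx+4D^2\int_X\|\nabla\varphi\|^2\psi(s)\,dx.
$$

We have $s\ge f-c$. If $x\in U'$ and $f(x)\le c+\delta$, then an escape function at $x$ is among the selected members. In that case $s(x)\le A$ and $\psi(s(x))\ge1$. Therefore
$$
\int_{U'\cap\{f\le c+\delta\}}\varphi^2\,dx\le2m(A/\sigma)^m\int_{\{f<c+\sigma\}}\varphi^2\,dx+4D^2\int_X\|\nabla\varphi\|^2\psi(f-c)\,dx. \tag{4.5}
$$
If no member is selected, the left side vanishes, so (4.5) holds for every $c$.

Multiply (4.5) by $\tau^{-1}e^{-c/\tau}$ and integrate over $c\in\mathbb R$. After normalization,
$$
e^{\delta/\tau}\int_{U'}\varphi^2\,d\nu\le2m(A/\sigma)^me^m\int\varphi^2\,d\nu+4D^2J\int\|\nabla\varphi\|^2\,d\nu,
$$
where $J=\tau^{-1}\int_{\mathbb R}\psi(s)e^{s/\tau}ds$. The function $\psi(s)e^{s/\tau}$ increases on $[\sigma,A]$, because $\sigma=m\tau$. Integrating over the three ranges gives
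$$
J\le e^{A/\tau}\Big(1+\frac{A-\sigma}\tau+1\Big)\le\frac A\tau\,e^{A/\tau}.
$$
This proves (4.4) with $U'$ in place of $U$.

Finally, take $\tilde\mu>\mu$. As $g=f_1-\ell$ ranges over all majorants, the relatively open sets
$$
\{x\in X:\ g(x)<f(x)+\tilde\mu,\ \min_Xg<f(x)-\delta\}
$$
cover $U$. Choose a countable subcover and apply the finite case with $\tilde\mu$. Monotone convergence, followed by $\tilde\mu\downarrow\mu$, gives (4.4). □

The base of the power in $\alpha$ equals one when $\sigma=\delta/\lambda$. This is the origin of (1.1).

## 5 A Numerical Method for Finding $(\mu,\delta)$-Optimal Points

We assume $LD\ge\delta$, increasing $L$ if necessary. For a failure probability $p\in(0,1)$, put
$$
\zeta=\log\frac{16m}p,\qquad M=m\lambda+\sqrt{2m\zeta}+\zeta,\qquad \tau=\frac\delta M,\qquad h=\frac{\tau}{2L\sqrt n},
$$
$$
T=\frac{2^{10}}p\,n(1+\kappa)M^4\Big(\frac{LD}\delta\Big)^3e^{\kappa M}. \tag{5.1}
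$$
Let $q$ be the probability density
$$
q(z)=\prod_{i=1}^nh^{-1}\cos^2\frac{\pi z_i}{2h}\quad\text{on }[-h,h]^n,
$$
extended by zero. It is continuously differentiable on $\mathbb R^n$.

**Algorithm 5.1.** A random walk for truncated global optimality.

*Step 1.* Draw $x^0$ uniformly from $X$ and $t$ uniformly from $[0,T]$. Draw $N$ from the Poisson distribution with mean $t$. Set $k:=0$.

*Step 2.* If $k=N$, return $x^k$.

*Step 3.* Draw $z$ with density $q(z-x^k)$. Then draw $y\in X$ with density proportional to $q(z-y)$.

*Step 4.* With probability $\min\{1,e^{(f(x^k)-f(y))/\tau}\}$ set $x^{k+1}:=y$. Otherwise set $x^{k+1}:=x^k$. Increase $k$ by one and go to Step 2.

**Remark 5.2.** Step 3 requires no oracle call. If $X$ is a box, it amounts to $2n$ draws from explicit univariate densities.

Let $Z(z)=\int_Xq(z-y)\,dy$. The proposal in Step 3 has density
$$
Q(x,y)=\int_{\{Z>0\}}\frac{q(z-x)\,q(z-y)}{Z(z)}\,dz.
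$$
This density is symmetric, so the transition kernel $P$ of the walk is reversible with respect to $\nu$. A proposal moves by at most $2h\sqrt n=\tau/L$, and is therefore accepted with probability at least $1/e$. For a bounded measurable function $\varphi$ on $X$, define
$$
\mathcal D(\varphi)=\iint(\varphi(y)-\varphi(x))^2Q(x,y)\,dy\,\nu(dx).
$$

**Proposition 5.3.** *For every bounded measurable $\varphi$ there is $\bar\varphi\in C^1(\mathbb R^n)$ such that*
$$
\int(\bar\varphi-\varphi)^2d\nu\le\mathcal D(\varphi),\qquad\int\|\nabla\bar\varphi\|^2d\nu\le10h^{-2}\mathcal D(\varphi).
$$

*Proof.* Put $\hat\varphi(z)=Z(z)^{-1}\int_Xq(z-y)\varphi(y)\,dy$ where $Z(z)>0$, and $\hat\varphi(z)=0$ elsewhere. Let $\bar\varphi(x)=\int q(z-x)\hat\varphi(z)\,dz$. For $x\in X$, Jensen's inequality gives
$$
(\bar\varphi(x)-\varphi(x))^2\le\int q(z-x)(\hat\varphi(z)-\varphi(x))^2dz\le\int(\varphi(y)-\varphi(x))^2Q(x,y)\,dy. \tag{5.2}
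$$
This proves the first estimate.

Since $\int\nabla q=0$, we have
$$
\nabla\bar\varphi(x)=-\int\nabla q(z-x)\,(\hat\varphi(z)-\varphi(x))\,dz.
$$
Direct integration gives $\int_{\{q>0\}}\langle d,\nabla q\rangle^2/q=\pi^2/h^2$ for every unit vector $d$. By the Cauchy–Schwarz inequality, $\|\nabla\bar\varphi(x)\|^2$ is at most $\pi^2/h^2$ times the middle term of (5.2). The second estimate follows. □

**Theorem 5.4.** *Let $f$ be $L$-Lipschitz on $X$, and fix any convex $f_1:\mathbb R^n\to\mathbb R$. Algorithm 5.1 uses at most $1+T/2$ evaluations of $f$ in expectation, and its output belongs to $U$ with probability at most $p$. In particular, for each fixed DC representation of $f$, the output is $(\mu,\delta)$-optimal with probability at least $1-p$.*

*Proof.* The count follows from $\mathbb EN=T/2$.

Put $\eta=\sqrt{2\zeta/m}+\zeta/m$. Then $\sigma=m\tau=\delta/(\lambda+\eta)\le\delta$. Since $1+\eta\le e^{\sqrt{2\zeta/m}}$, equation (1.1) gives
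$$
\frac A\sigma e^{1-\delta/\sigma}=\frac{\lambda+\eta}\lambda e^{-\eta}\le(1+\eta)e^{-\eta}\le e^{-\zeta/m}.
$$
Thus $\alpha\le p/8$ in Proposition 4.3.

Conditionally on $t$, the output has density $\rho_t=e^{t(P-I)}\rho_0$ with respect to $\nu$. The function $\rho_0$, and hence each $\rho_t$, lies between $e^{-LD/\tau}$ and $e^{LD/\tau}$. So the entropy $H(t)=\int\rho_t\log\rho_t\,d\nu$ is differentiable and nonnegative, and $H(0)\le LD/\tau$.

By reversibility and the inequality $(a-b)(\log a-\log b)\ge4(\sqrt a-\sqrt b)^2$,
$$
-H'(t)=\frac12\iint(\rho_t(y)-\rho_t(x))\log\frac{\rho_t(y)}{\rho_t(x)}\,P(x,dy)\,\nu(dx)\ge\frac2e\,\mathcal D(\sqrt{\rho_t}).
$$
Consequently
$$
\frac1T\int_0^T\mathcal D(\sqrt{\rho_t})\,dt\le\frac{eLD}{2\tau T}. \tag{5.3}
$$

Apply Proposition 5.3 to $\varphi=\sqrt{\rho_t}$, and write $\mathcal D=\mathcal D(\varphi)$. Since $\int\varphi^2d\nu=1$, we have $\int\bar\varphi^2d\nu\le2+2\mathcal D$. Proposition 4.3, applied to $\bar\varphi$, now gives
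$$
\int_U\rho_t\,d\nu\le2\mathcal D+2\int_U\bar\varphi^2d\nu\le4\alpha+\Big(2+4\alpha+\frac{20K}{h^2}\Big)\mathcal D\le\frac p2+\frac{23K}{h^2}\,\mathcal D.
$$
The last step uses $K/h^2=16n(LD)^2A\tau^{-3}e^{\mu/\tau}\ge1$. Averaging over $t$ and using (5.3), the probability of $U$ is at most
$$
\frac p2+\frac{2^9\,n(LD)^3A\,e^{\mu/\tau}}{\tau^4T}=p.
$$
Proposition 3.2 gives the last assertion. □

**Corollary 5.5.** *Let $F=f_1-f_2$ be a DC function, and let $f$ be $L$-Lipschitz with $F-\mu\le f\le F$ on $X$. Algorithm 5.1, applied to $f$, returns a point that is $(0,\delta+\mu)$-optimal for $F$ with probability at least $1-p$.*

*Proof.* If $x$ is not such a point, Proposition 3.2 gives $g=f_1-\ell\ge F$ with $g(x)=F(x)$ and $\min_Xg<F(x)-\delta-\mu$. This $g$ satisfies (3.3) for $f$, so $x\in U$. □

For convex $F$ this recovers the noise tolerance of [4].

## 6 Lower Bounds for DP Functions

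In this section $n\ge3$ and $\mu>0$. We build a function whose points at a large distance from the origin all fail the test. The remaining points are then made to fail by hidden pieces.

### 6.1 The base function

Choose $0<\mu'<\mu$ and $\delta<\delta'\le2\delta$ so that the numbers $\lambda',\Lambda'$ associated with $\mu'/\delta'$ satisfy $\Lambda'\ge\Lambda-1/n$. Put
$$
\sigma=\frac{\delta'}{\lambda'},\qquad u=e^{\lambda'-1},\qquad\gamma=e^{-\Lambda'},\qquad b=\frac{\sigma\gamma}{nu},\qquad R=\frac{3(\mu+\delta)}b,
$$
and let $X=[-2R,2R]^n$. By (1.1) and (3.2),
$$
\sigma(1+\log u)=\delta',\qquad\sigma(u-1-\log u)=\mu'=\sigma\Lambda',\qquad\sigma/b\le3ne^{2\Lambda}.
$$
Also $R\ge2u$. All objectives below are Lipschitz with constant $L=5ne^\Lambda\sigma$. Since $D=4R\sqrt n$, we get
$$
LD\le200n^3e^{4\Lambda}\delta. \tag{6.1}
$$

Choose $\xi>0$ such that $(\log u)/\xi$ is an integer and
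$$
\xi\le\min\Big\{\frac{\mu-\mu'}\sigma,\frac b{8n\sigma}\Big\},\qquad\sigma\big((u-1)e^\xi-\log u\big)\le\mu,\qquad\sigma(e^{-\xi}+\log u)>\delta. \tag{6.2}
$$
Let $|\cdot|$ be a polyhedral norm with $\|x\|\le|x|\le(1+\xi)\|x\|$. Let $\mathcal R=\{1,e^\xi,e^{2\xi},\dots\}$, truncated after its terms exceed both $ue^{\mu/\sigma}$ and $\max_X|x|$. Define
$$
\chi_r(t)=\sigma\Big(\log r-1+\frac tr\Big),\qquad f^0(x)=\min_{r\in\mathcal R}\chi_r(|x|).
$$
Thus $f^0$ is a polyhedral version of $\sigma\log\|x\|$, made conical near the origin.

For $x\in X$, fix an index $r(x)$ attaining the minimum. The function $r\mapsto\chi_r(t)$ decreases for $r<t$ and increases for $r>t$. Hence $|x|\le e^\xi r(x)$, and $|x|\ge e^{-\xi}r(x)$ whenever $r(x)>1$. Call $x$ *inner* if $r(x)\le u$, and *outer* otherwise. Inner points satisfy $|x|\le R$.

For real $s\in[1,u]$, the interval $[se^{\mu'/\sigma},se^{\mu/\sigma}]$ contains an element of $\mathcal R$. Using that element gives
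$$
f^0(x)\le\mu+\chi_s(\gamma|x|)\qquad\forall x\in\mathbb R^n. \tag{6.3}
$$

The hard instances have the form $f=\min\{f^0,F\}$ with $F$ random. They will satisfy the following condition.

**(C)** The function $f_1$ is positively homogeneous, and both $f_1-\sigma|\cdot|$ and $f_1-F$ are convex polyhedral.

Under (C), the function $f_2=f_1-f$ is convex polyhedral, so $f$ is DP.

**Proposition 6.1.** *Under (C), no outer point $x$ with $f(x)=f^0(x)$ is $(\mu,\delta)$-optimal.*

*Proof.* Let $r=r(x)>u$, so that $r/u\in\mathcal R$. The function $v=f_1-\chi_{r/u}(|\cdot|)$ is convex, is affine on $[0,x]$, and satisfies $v\le f_2$. By (6.2),
$$
f_1(x)-v(x)-f(x)=\sigma\big((u-1)|x|/r-\log u\big)\le\mu,
$$
$$
f(x)-f_1(0)+v(0)=\sigma\big(|x|/r+\log u\big)>\delta.
$$
Apply Corollary 3.4. □

Both lower bounds follow from the same comparison of runs. Suppose that:

- every fixed $x\in\mathbb R^n$ satisfies $\mathbb P(F(x)\le f^0(x))\le p_0$;
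- every fixed inner point is $(\mu,\delta)$-optimal and satisfies $f(x)=f^0(x)$ with probability at most $e^{-3}$.

Take a valid method making at most $T$ calls in expectation. Run it on $f^0$, represented with $f_1=n\sigma|\cdot|$. Its queries and output are independent of $F$. Except with probability $(T+1)p_0$, we have $F>f^0$ at all these points. In that event the run on $f$ is identical with the objective oracle. It is also identical with the component oracle, provided that $f_1$ is unchanged. By Proposition 6.1, the success probability is at most $(T+1)p_0+e^{-3}$. Hence
$$
T+1\ge0.45/p_0. \tag{6.4}
$$

### 6.2 Methods that use the components

**Proposition 6.2.** *If $B\ge200n^3e^{4\Lambda}$, then*
$$
\mathcal N_2(n,\kappa,B)+1\ge\frac{e^{(n-1)\Lambda/2}}{140\,n\lambda}.
$$
*This holds for DP functions on a cube, even when $f_1$ is known to the method.*

*Proof.* Let $c(\eta)$ be the probability that $1-\langle e,d\rangle\le\eta$, where $e$ is uniform on the unit sphere and $d$ is a fixed unit vector. The variable $1-\langle e,d\rangle$ has density proportional to $(t(2-t))^{(n-3)/2}$ on $[0,2]$. Since $(1-\frac1{2n})^{n/2}\ge\frac12$, we obtain
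$$
c(t\eta)\le2t^{(n-1)/2}c(\eta)\qquad(t>0,\ 0<\eta\le1/n). \tag{6.5}
$$

Consider the scales $s=e^{j/n}\le u$, $j=0,1,\dots$. There are at most $n\lambda$ of them. For each scale put $\eta_s=e^{-1/n}/(ns)$, and draw $\lceil3/c(\eta_s)\rceil$ independent uniform unit vectors $e$. Set $f_1=n\sigma|\cdot|$ and
$$
F=\min_{s,e}F_{s,e},\qquad F_{s,e}(x)=\mu+\chi_s(0)+n\sigma|x|-(n\sigma+b)\langle e,x\rangle.
$$
Each $f_1-F_{s,e}$ is affine, so (C) holds. The objective is $3n\sigma$-Lipschitz.

*Inner points fail.* Let $x$ be inner, and choose a scale with $s\le r(x)<se^{1/n}$. With probability at least $1-e^{-3}$, some vector at this scale satisfies $\langle e,x\rangle\ge(1-\eta_s)\|x\|$. Since $n\sigma\xi\le b/8$, this gives
$$
F_{s,e}(x)\le\mu+\chi_s(0)+n\sigma\eta_s\|x\|\le\mu+\chi_{r(x)}(|x|)=\mu+f^0(x).
$$
Moreover,
$$
F_{s,e}(Re)\le\mu+\chi_s(0)-bR/2<f^0(x)-\delta.
$$
If $f(x)=f^0(x)$, Proposition 3.2 shows that $x$ is not $(\mu,\delta)$-optimal.

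*The new pieces are rarely seen.* We have $F(0)>f^0(0)$. For $x\ne0$, the inequality $F_{s,e}(x)\le f^0(x)$ and (6.3) imply
$$
n\sigma(\|x\|-\langle e,x\rangle)\le\frac{\sigma\gamma}s|x|+b\|x\|\le\frac{\sigma\gamma}s\,e^{2/n}\|x\|.
$$
Thus $1-\langle e,x/\|x\|\rangle\le\gamma e^{3/n}\eta_s$. There are at most $4/c(\eta_s)$ vectors at scale $s$. By (6.5), a union bound and $\gamma\le e^{1/n-\Lambda}$, we may take
$$
p_0=8e^2n\lambda\,e^{-(n-1)\Lambda/2}.
$$
Now use (6.1) and (6.4). □

### 6.3 Methods that use only the objective

**Proposition 6.3.** *If $B\ge200n^3e^{4\Lambda}$, then*
$$
\mathcal N_1(n,\kappa,B)+1\ge\frac{e^{(n-1)\Lambda}}{140}.
$$
*This holds for DP functions on a cube.*

*Proof.* Put $\theta^2=b/(2\sigma)\le1/(2n)$. Take a maximal subset of the unit sphere with pairwise distances at least $\theta$, and apply a uniformly random rotation to obtain a set $E$. Define
$$
\omega(x)=\max_{e\in E}\langle e,x\rangle,\qquad C_e=\{x:\ \langle e,x\rangle=\omega(x)\}.
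$$
Maximality gives $\omega(x)\ge(1-\theta^2/2)\|x\|$. Together with (6.2), this gives
$$
\omega(x)\le|x|\le(1+\theta^2)\,\omega(x). \tag{6.6}
$$

For $e\in E$ let
$$
\beta_e(x)=\max_{e'\in E\setminus\{e\}}\frac{\langle e',\,x-\langle e,x\rangle e\rangle}{1-\langle e,e'\rangle}.
$$
This function is convex, nonnegative, $(2/\theta)$-Lipschitz and constant along lines parallel to $e$. We have $C_e=\{x:\beta_e(x)\le\langle e,x\rangle\}$, and $\beta_e=\omega$ wherever $C_e$ meets another cone. Setting $\beta=\beta_e$ on $C_e$ therefore defines a continuous, positively homogeneous, piecewise linear function with $0\le\beta\le\omega$.

Across a common facet of two cones, the normal derivative of $\omega$ increases by at least $\theta$. That of $\beta$ decreases by at most $4/\theta$. Put $G=4\sigma/\theta^2$. Then $G\omega+a\beta$ is convex for every $a\in[0,\sigma]$: it is convex along generic lines, and hence along all lines by continuity.

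Define
$$
f_1=G\omega+\sigma\beta+\sigma|\cdot|,\qquad F=\min_{r\in\mathcal R,\ r\le u}F_r,\qquad F_r=\mu+\chi_r(\beta)-b\omega.
$$
Up to a constant,
$$
f_1-F_r=(G+b)\omega+\sigma(1-1/r)\beta+\sigma|\cdot|.
$$
Thus (C) holds. The objective is Lipschitz with constant $3\sigma/\theta\le L$.

*Inner points fail.* Let $x\in C_e$ be inner with $f(x)=f^0(x)$. Put $r=r(x)$ and $y=x+Re$, so that $y\in X\cap C_e$. The function
$$
v=f_1-F_r-\sigma(|\cdot|-\langle e,\cdot\rangle)
$$
is convex, satisfies $v\le f_2$, and is affine on $[x,y]$. By (6.6), on $C_e$ we have
$$
f_1-v\le\mu+\chi_r(\beta)-b\omega/2.
$$
Now $\beta(y)=\beta(x)\le|x|$ and $\omega(y)\ge R$. Hence
$$
f_1(x)-v(x)\le f(x)+\mu,\qquad f_1(y)-v(y)\le f(x)+\mu-bR/2<f(x)-\delta.
$$
By Corollary 3.4, $x$ is not $(\mu,\delta)$-optimal.

*The new pieces are rarely seen.* Again $F(0)>f^0(0)$. If $x\ne0$ and $F_r(x)\le f^0(x)$, then (6.3) and (6.6) give
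$$
\beta(x)\le\gamma|x|+\gamma\omega(x)/n\le\gamma e^{2/n}\omega(x). \tag{6.7}
$$

Project the directions in $C_e$ centrally onto the hyperplane $\langle e,x\rangle=1$. They form a polytope. For $0<t\le1$, the directions with $\beta\le t\omega$ form its homothetic copy with center $e$ and ratio $t$. On this polytope, the density of spherical measure is a constant times $\|x\|^{-n}$, and
$$
1\ge\|x\|^{-n}\ge(1-\theta^2/2)^n\ge1/2.
$$
Summing over the cones and using the random rotation, we find that for each fixed $x\neq0$,
$$
\mathbb P(\beta(x)\le t\omega(x))\le2t^{n-1}.
$$
This bound is trivial for $t>1$. By (6.7), we may take $p_0=2e^3e^{-(n-1)\Lambda}$. The result follows from (6.1) and (6.4). □

### 6.4 The oracle complexity

**Theorem 6.4.**

1) *Fix $\kappa>0$. If $B_n\ge200n^3e^{4\Lambda}$ and $\log B_n=o(n)$, then*
$$
\mathcal N_1(n,\kappa,B_n)=e^{(1+o(1))n\Lambda},
$$
$$
e^{(1/2-o(1))n\Lambda}\le\mathcal N_2(n,\kappa,B_n)\le e^{(1+o(1))n\Lambda}.
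$$

2) *For $i=1,2$, the sequence $\mathcal N_i(n,\kappa_n,n^4)$ is polynomially bounded if and only if $\kappa_n=O(\log n/n)$.*

3) *If $n$ is sufficiently large, $B\ge(200n^3)^2$ and $\kappa\ge\frac18\log B$, then $\mathcal N_i(n,\kappa,B)=B^{\Theta(n)}$ for $i=1,2$.*

*All these statements remain true when the instances are restricted to DP functions on cubes.*

*Proof.* 1) For $p=1/2$ we have $\kappa M=(1+o(1))n\Lambda$. Combine Theorem 5.4 with Propositions 6.2 and 6.3.

2) If $\kappa_n=O(\log n/n)$, then $\kappa_nM=O(\log n)$, so (5.1) is polynomial. Conversely, apply the lower bounds with $\min\{\kappa_n,1\}$ in place of $\kappa_n$. Their hypothesis holds for large $n$, and $\kappa\le\Lambda$, $\lambda\le3$ in this range. A polynomial bound therefore forces $\min\{\kappa_n,1\}=O(\log n/n)$.

3) Apply the lower bounds at the ratio $\kappa_0\le\kappa$ for which $\Lambda=\frac18\log B$. For the upper bound, evaluate $f$ on a $(\delta/L)$-net of $X$ with at most $(1+2B)^n$ points. The best of these points is a $\delta$-global minimizer, and hence is $(\mu,\delta)$-optimal. □

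## 7 Illustrative Examples

**Example 7.1.** Given data points $a^1,\dots,a^l\in[0,1]^d$, consider the clustering objective on $X=[0,1]^{kd}$,
$$
f(x^1,\dots,x^k)=\frac1l\sum_{i=1}^l\min_{j\le k}\|x^j-a^i\|_1.
$$
It has the DP representation
$$
f_1=\frac1l\sum_i\sum_j\|x^j-a^i\|_1,\qquad f_2=\frac1l\sum_i\max_j\sum_{j'\ne j}\|x^{j'}-a^i\|_1.
$$
Here $n=kd$ and $LD\le n$. For $\mu=\delta\log n/n$, Algorithm 5.1 finds a $(\mu,\delta)$-optimal point with probability at least $1/2$ using $\mathrm{poly}(n,1/\delta)$ evaluations in expectation. This count does not depend on $l$ or on the number of nearly active pieces.

**Example 7.2.** Verifying a given point can be much harder than finding one. Let $X=[-1,1]^n$, $\delta<1$ and $f_1=\|x\|_\infty$. Compare
$$
f_2=\|x\|_\infty\qquad\text{with}\qquad f_2=\max\{\|x\|_\infty,\ 2\langle e,x\rangle/n\},
$$
where $e$ is uniform in $\{-1,1\}^n$. In the first case the origin is a global minimizer. In the second it is not even $(0,\delta)$-optimal, since $g=f_1-2\langle e,\cdot\rangle/n$ satisfies $g(0)=0$ and $g(e)=-1$.

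Suppose the oracle returns values and one subgradient of each component, choosing the zero vector at the origin. By Hoeffding's inequality, any fixed nonzero query distinguishes the two cases with probability at most $e^{-n/8}$. Testing the origin with bounded error therefore takes $\Omega(e^{n/8})$ calls.

## 8 Conclusions

We have studied the family of optimality conditions that leads from inf-stationarity to global optimality. For fixed $\mu/\delta$, and with $LD/\delta$ in the range of Theorem 6.4, its exponential cost with an objective oracle is given exactly by (1.1). A derivative-free walk attains this rate for any fixed DC representation. For $LD/\delta\le n^4$, the threshold for polynomial complexity is $\mu/\delta$ of order $\log n/n$, with or without access to the components.

The lower bounds concern oracle methods, and their DP instances may have exponentially many pieces. The upper bound concerns the test in Definition 3.1 and does not assert that the output is near a local minimizer. For component oracles, the exact constant in the exponent, which lies between $1/2$ and $1$, remains open.

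## References

[1] H. Abbaszadehpeivasti, E. de Klerk and M. Zamani, On the rate of convergence of the difference-of-convex algorithm (DCA), arXiv:2109.13566.

[2] A.M. Bagirov and J. Ugon, DP optimization: optimality conditions and numerical methods, *Pacific J. Optim.* 20 (2024) 781–808.

[3] K. Balasubramanian, S. Chewi, M. Erdogdu, A. Salim and S. Zhang, Towards a theory of non-log-concave sampling: first-order stationarity guarantees for Langevin Monte Carlo, in: *Proc. COLT*, 2022.

[4] A. Belloni, T. Liang, H. Narayanan and A. Rakhlin, Escaping the local minima via simulated annealing: optimization of approximately convex functions, in: *Proc. COLT*, 2015.

[5] V. Demyanov, A. Bagirov and A. Rubinov, A method of truncated codifferential with application to some problems of cluster analysis, *J. Glob. Optim.* 23 (2002) 63–80.

[6] M. Dolgopolik, The method of codifferential descent for convex and global piecewise affine optimization, *Optim. Methods Softw.* 35 (2020) 1191–1222.

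[7] Z. Feng and Y. Yuan, A perturbed DCA for computing d-stationary points of nonsmooth DC programs, arXiv:2601.02084.

[8] D. Greenstein and N. Hallak, Achieving directional-stationarity from a single random direction step, arXiv:2605.22045.

[9] A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[10] J.-B. Hiriart-Urruty, From convex optimization to nonconvex optimization: necessary and sufficient conditions for global optimality, in: *Nonsmooth Optimization and Related Topics*, Plenum, New York, 1989.

[11] C. Jin, L. Liu, R. Ge and M. Jordan, On the local minima of the empirical risk, in: *Proc. NeurIPS*, 2018.

[12] A. Kalai and S. Vempala, Simulated annealing for convex optimization, *Math. Oper. Res.* 31 (2006) 253–266.

[13] M. Kneser, Über den Rand von Parallelkörpern, *Math. Nachr.* 5 (1951) 241–251.

[14] Y.T. Lee, R. Shen and K. Tian, Structured logconcave sampling with a restricted Gaussian oracle, in: *Proc. COLT*, 2021.

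[15] Z. Lu, Z. Zhou and Z. Sun, Enhanced proximal DC algorithms with extrapolation for a class of structured nonsmooth DC minimization, *Math. Program.* 176 (2019) 369–401.

[16] J.-S. Pang, M. Razaviyayn and A. Alvarado, Computing B-stationary points of nonsmooth DC programs, *Math. Oper. Res.* 42 (2017) 95–118.

[17] F.M. Pirani, DC decompositions and cutting-plane approximation: geometry and complexity, arXiv:2609.28319.

[18] A. Risteski and Y. Li, Algorithms and matching lower bounds for approximately-convex optimization, in: *Proc. NIPS*, 2016.

[19] R.T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, 1970.

[20] L. Tian and A.M.-C. So, Testing approximate stationarity concepts for piecewise affine functions, in: *Proc. SODA*, 2025.

[21] Y. Zhang, P. Liang and M. Charikar, A hitting time analysis of stochastic gradient Langevin dynamics, in: *Proc. COLT*, 2017.
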